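\documentclass{article}
\usepackage{natbib,amsmath,amssymb}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\hth}{\widehat{\theta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The Elasso Path for Arbitrary Rank, Weights and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The elasso of Tyler and Yi is a penalized covariance estimator that merges eigenvalues into groups. Its solution path was obtained, by a recursion, for nonsingular sample covariance matrices and monotone weights. We remove both restrictions, determine exactly when the estimator exists, and give an explicit formula for each knot. From this description we derive the sharp eigenvalue separation at which the path can recover the population multiplicities in high dimensions. We also establish the knot limits conjectured by Tyler and Yi when the dimension is proportional to the sample size.
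\end{abstract}

\section{Introduction and Motivation} \label{Sec:Intro}
Sample eigenvalues are more dispersed than their population counterparts, and they conceal any ties in the population spectrum. The \emph{elasso} \citep{TY} addresses both problems by adding a weighted sum of the ordered log eigenvalues to the negative normal log-likelihood. The central result on this estimator, Theorem 3.1 of \citet{TY}, constructs its solution path by successively merging groups of eigenvalues. It assumes that the sample covariance matrix is nonsingular, so that the dimension $q$ is less than the sample size $n$, and that the weights are monotone. The same paper shows that for fixed $q$ and strictly decreasing weights the path eventually contains the true grouping. For growing $q$ it offers conjectures.

Later work gives sufficient conditions for existence with singular data under geodesically convex penalties \citep{YT21, YT26}. The second of these papers covers the elasso, but its condition does not involve the rank and it does not describe the path. For the special case of the condition number, a path allowing singular data is known \citep{Won, Oh}. Other penalties on eigenvalue gaps have been treated by iterative algorithms \citep{Basiri, Szwagier}, the latter through repeated isotonic regression.

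Our purpose is to determine the path for every rank and for every choice of weights giving a nonnegative penalty, and then to follow it as $q$ grows. The main tool is the greatest convex minorant from order restricted inference \citep{RWD}. Isotonic methods are also standard for sorted $l_1$ penalties \citep{Bogdan15}, and paths along which groups only merge are familiar from nearly isotonic estimation \citep{Matsuda}. The recovery of ties by a sorted penalty has been studied in regression by \citet{Bogdan22}.

Section \ref{Sec:SCM} fixes notation. Section \ref{Sec:path} contains the general path result, Theorem \ref{Thrm:path}. In section \ref{Sec:wts}, Theorem \ref{Thrm:sharp} determines how well the best nonrandom weights can recover multiplicities. Section \ref{Sec:asym} gives the limit of the path under the Mar\v{c}enko-Pastur weights and treats the conjectures. Section \ref{Sec:discuss} has a small example and lists what is left open. All proofs are in the appendix.

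\section{Penalized sample covariance matrices} \label{Sec:SCM}
Let $S_n \ne 0$ be a positive semidefinite matrix of order $q \ge 2$ and rank $r$, with eigenvalues $d_1 \ge \cdots \ge d_q \ge 0$. For $\Sigma > 0$ with eigenvalues $\lambda_1 \ge \cdots \ge \lambda_q$, and for $\eta \ge 0$, the elasso objective is
\[ L(\Sigma;\eta) = \tr(\Sigma^{-1}S_n) + \log\det\Sigma + \eta\,\Pi(\Sigma;a), \qquad \Pi(\Sigma;a) = \sum_{j=1}^q a_j\log\lambda_j . \]
Put $w_j = 1+\eta a_j$, and let $A_k$, $D_k$ and $W_k = k+\eta A_k$ be the sums of the first $k$ terms of $a$, $d$ and $w$. We write $(i,l]$ for $\{i+1,\ldots,l\}$, and $\bar a_{il}$, $\bar d_{il}$, $\bar w_{il}$ for averages over this set.

Summation by parts gives $\Pi(\Sigma;a) = \sum_{k<q}A_k\log(\lambda_k/\lambda_{k+1}) + A_q\log\lambda_q$. The penalty is therefore nonnegative if and only if
\[ A_1,\ldots,A_{q-1} \ge 0 \quad\mbox{and}\quad A_q = 0. \]
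We call such weights \emph{admissible}. They allow an arbitrary nonnegative price for each log gap. The monotone weights $a_1 \ge \cdots \ge a_q$ of \citet{TY} are those for which $A_k$ is concave in $k$. For other admissible weights the penalty is not geodesically convex.

The problem reduces to one in $\theta_j = 1/\lambda_j$, namely that of minimizing
\[ h(\theta) = \sum_{j=1}^q (d_j\theta_j - w_j\log\theta_j) \quad\mbox{over}\quad 0<\theta_1\le\cdots\le\theta_q. \]
The following is Lemma 2.2 of \citet{TY}, supplemented by the case of equality.

\begin{lemma} \label{Lem:reduce}
The infima of $L$ and $h$ agree. The minimizers of $L$ are the matrices $P\,\diag(\theta)^{-1}P^\tran$, where $\theta$ minimizes $h$ and $P$ is orthogonal with $S_n = P\,\diag(d)P^\tran$.
\end{lemma}

\section{The path under nonsmooth penalty functions} \label{Sec:path}
Given fitted eigenvalues $\hl_1\ge\cdots\ge\hl_q$, call $k$ a \emph{cut} if $\hl_k>\hl_{k+1}$. The cuts divide $\{1,\ldots,q\}$ into groups, and this partition is denoted by $\mG(\eta)$. A \emph{knot} is a value of $\eta$ at which the partition changes.

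It turns out that the values $1/\hl_j$ are the slopes of the greatest convex minorant of the points $(D_k,W_k)$, so that the cuts are its corners. As $\eta$ varies, these points move vertically at constant speeds. Being a corner is thus a system of linear inequalities in $\eta$, whatever the weights. Solving the system leads to the numbers $\tau_k \in (0,\infty]$ defined, when $d_k>d_{k+1}$, by
\begin{equation} \label{eq:tau}
\frac{1}{\tau_k} = \max_{0\le i<k<l\le q}\ \frac{\bar a_{ik}\,\bar d_{kl}-\bar a_{kl}\,\bar d_{ik}}{\bar d_{ik}-\bar d_{kl}} .
\end{equation}
The term with $i=0$ and $l=q$ shows that the maximum is nonnegative. When $d_k=d_{k+1}$, set $\tau_k=0$. For $r=q$ let $\eta_o=0$ and $\mJ=[0,\infty)$. For $r<q$ let
\begin{equation} \label{eq:etao}
\eta_o = \max_{r\le k<q}\frac{q-k}{A_k} \in (0,\infty], \qquad \mJ=(\eta_o,\infty).
\end{equation}

\begin{theorem} \label{Thrm:path}
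Let $S_n\ne0$ have any rank, and let the weights be admissible.

a) For $\eta\in\mJ$, the minimum of $L$ is attained and all minimizers have the same eigenvalues, with $\hl_r=\cdots=\hl_q$. If $r<q$, then $L$ is unbounded below for $\eta<\eta_o$ and has infinitely many minimizers for $\eta=\eta_o<\infty$.

b) For $\eta\in\mJ$, the index $k$ is a cut if and only if
\begin{equation} \label{eq:cut}
\bar w_{ik}\,\bar d_{kl} < \bar w_{kl}\,\bar d_{ik} \quad\mbox{for all}\quad 0\le i<k<l\le q.
\end{equation}
On each group $(i,l]$ of $\mG(\eta)$ the fitted eigenvalue is $\bar d_{il}/(1+\eta\bar a_{il})$. The functions $1/\hl_j$ are continuous and piecewise linear on $\mJ$, with at most $2(r-1)$ knots.

c) Suppose that $a_k\ge a_{k+1}$ whenever $d_k=d_{k+1}>0$. Then for $\eta\in\mJ$ the minimizer $\widehat\Sigma_\eta$ is unique, and its set of cuts is $\{k \mid \eta<\tau_k\}$. In particular, groups never split and there are at most $r-1$ knots.
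\end{theorem}

The hypothesis in part (c) holds for every $S_n$ if the weights are monotone. It holds for all admissible weights if the nonzero sample eigenvalues are distinct, which is almost surely so for data having a density. Taking $r=q$ and monotone weights gives back the path of \citet{TY}, with \eqref{eq:tau} in place of their recursion. They give a direct formula for the last knot only.

For monotone weights, $A_k/(q-k)=-\bar a_{kq}$ is nondecreasing in $k$, and the existence threshold is simply $\eta_o=(q-r)/A_r$. Since the theorem is deterministic, the weights may depend on the data. Two further facts from its proof are used repeatedly.

\begin{lemma} \label{Lem:group}
a) If $\eta \in \mJ$ and $(i,l]$ is a group of $\mG(\eta)$ with fitted eigenvalue $\hl$, then
\begin{equation} \label{eq:sand}
w_l\,\hl \le d_l\le d_{i+1}\le w_{i+1}\,\hl .
\end{equation}
b) Let $r=q$. A partition into intervals equals $\mG(\eta)$ provided that $\bar w_{il}/\bar d_{il}$ strictly increases from each group $(i,l]$ to the next, and that $\bar w_{ik}/\bar d_{ik}\ge\bar w_{kl}/\bar d_{kl}$ for $i<k<l$ within each group.
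\end{lemma}

\section{Choosing the weights} \label{Sec:wts}
The path visits at most $q$ of the $2^{q-1}$ partitions. If the partition $\mG_o$ given by the multiplicities of the population covariance matrix $\Sigma_o$ is not among them, no rule for choosing $\eta$ can find it. We now ask when some choice of weights puts $\mG_o$ on the path.

In this section $S_n$ is the usual sample covariance matrix of $n$ independent $N_q(\mu,\Sigma_o)$ observations. Let $\mM(\Delta)$ be the set of $\Sigma_o>0$ whose distinct eigenvalues differ by factors of at least $e^\Delta$. Define
\[ s_k=\sqrt{\frac{8\log q}{n-k}}, \qquad \Delta_n=\sum_{k=1}^{q-1}s_k . \]
When $\Sigma_o$ has many double eigenvalues, some pair $\{k,k+1\}$ has a sample log gap of about $s_k$. To merge that pair, $\log w_k - \log w_{k+1}$ must be at least this large. Across a long group these decrements add up, and their sum must not exceed the next population log gap. This suggests that $\Delta_n$ is critical, which the next theorem confirms.

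\begin{theorem} \label{Thrm:sharp}
Suppose $q\to\infty$ and $\limsup q/n<1$, and fix $c>0$.

a) Let $c>1$ and $\delta=(c-1)/2$. Take the monotone weights determined by $\sum_j a_j=0$ and $(1+a_k)/(1+a_{k+1})=\exp\{(1+\delta)s_k\}$. Then
\[ \inf_{\Sigma_o\in\mM(c\Delta_n)} P\{\mG(1)=\mG_o\}\to1 . \]

b) Suppose either that $c<1$ and $\Delta_n\to\infty$, or that $c\le1/20$. Then, with the supremum taken over all nonrandom admissible weights,
\[ \sup_a\ \inf_{\Sigma_o\in\mM(c\Delta_n)} P\{\mG(\eta)=\mG_o \mbox{ for some } \eta\ge0\}\to0 . \]
\end{theorem}

Thus $\Delta_n$ always gives the order of the critical separation, and it gives the exact constant whenever $q^2\log q/n\to\infty$. One has
\[ \Delta_n\sim\sqrt{32\log q}\,(\sqrt n-\sqrt{n-q}), \]
which is asymptotic to $q\sqrt{8\log q/n}$ when $q=o(n)$. For a fixed separation, the path consistency in Lemma 5.2 of \citet{TY} therefore has a uniform analogue precisely when $n$ is at least of order $q^2\log q$. When $q$ is proportional to $n$, the necessary log ratios are of order $\sqrt{q\log q}$.

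The obstruction comes from fixing the weights in advance. With probability tending to one, all $\log(d_k/\lambda_k(\Sigma_o))$ lie in a nonrandom interval of length $t=O(\sqrt{q/n})$; see the appendix. Choose weights with $(1+a_k)/(1+a_{k+1})=\min(d_k/d_{k+1},e^t)$. By Lemma \ref{Lem:group}(b), the cuts at $\eta=1$ are the sample log gaps exceeding $t$, so $\mG_o$ is recovered once $\Delta>2t$. This amounts to thresholding the gaps, an idea used for counting spikes by \citet{PY}.

\section{Asymptotics for the Mar\v{c}enko-Pastur weights} \label{Sec:asym}
\subsection{The limiting path}
Let $q/n\to\nu\in(0,\infty)$ and $x_i=\mu+\Sigma_o^{1/2}y_i$. The coordinates of the $y_i$ come from one infinite array of i.i.d.\ variables with mean zero, variance one and finite fourth moment. Let $S_n=n^{-1}\sum_i(x_i-\mu)(x_i-\mu)^\tran$, where for normal data $\mu$ may be replaced by the sample mean. Assume that the smallest eigenvalue of $\Sigma_o$ has multiplicity $q-o(q)$. By scale equivariance we take it to be one. The other eigenvalues are unrestricted.

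Let $F(\cdot\,;\nu)$ be the \citet{MP} distribution function, which has an atom at zero if $\nu>1$. Put $c_\pm=(1\pm\sqrt\nu)^2$ and $b=c_+-1$. The weights recommended by \citet{TY} are
\[ a_j=\xi_j-\bar\xi, \qquad \xi_j=F^{-1}\{1-(j-1/2)/q;\ q/n\}. \]
Let $\hk(\eta)$ be the number of fitted eigenvalues exceeding $\hl_q$, and define
\[ \phi_\eta(d)=\begin{cases} d/\{1-\eta+\eta\min(d,c_+)\}, & 0\le\eta\le1,\\ \max\{1,\ d/(1+\eta b)\}, & \eta>1. \end{cases} \]

\begin{theorem} \label{Thrm:limit}
The following statements hold with probability one.

a) Along any sequence of $n$ for which $S_n$ is singular, $\eta_o\to1$.

b) Let $I$ be a compact subset of $[0,\infty)$ if $\nu<1$, and of $(1,\infty)$ if $\nu\ge1$. Then
\[ \sup_{\eta\in I}\ \max_{1\le j\le q}\ |\hl_j/\phi_\eta(d_j)-1|\to0 . \]

c) For every $\epsilon>0$ and compact $I\subset(1,\infty)$, for all large $n$ and all $\eta\in I$,
\[ \#\{j \mid d_j>1+\eta b+\epsilon\}\le\hk(\eta)\le\#\{j \mid d_j>1+\eta b-\epsilon\}. \]
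\end{theorem}

For $\eta<1$, then, the bulk of the precision matrix is shrunk linearly towards the identity. For $\eta>1$, the eigenvalues below approximately $1+\eta b$ are merged into one group, and the others are divided by $1+\eta b$. When $\nu>1$ only the second phase is present.

\subsection{The knots}
Suppose now that the eigenvalues of $\Sigma_o$ exceeding one are fixed in number and in value. Let $\lambda^o_1\ge\cdots\ge\lambda^o_\kappa$ be those exceeding $1+\sqrt\nu$, where $\kappa\ge0$, and put
\[ \psi_j=\lambda_j^o\{1+\nu/(\lambda_j^o-1)\}, \qquad \tau_j^*=(\psi_j-1)/b>1, \qquad \tau_0^*=\infty . \]
For normal data and $\nu<1$, section 5.2 of \citet{TY} conjectures that the $j$th largest knot converges almost surely to $\tau_j^*$ for $j\le\kappa$, and to one for fixed $j>\kappa$. It also suggests that under sphericity the largest knot tends to approach one from above.

\begin{theorem} \label{Thrm:knots}
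a) With probability one, $\limsup\max_{j>\kappa}\tau_j\le1$, and $\hk(\eta)=\kappa$ for all large $n$ whenever $1<\eta<\tau_\kappa^*$. If $\lambda_1^o,\ldots,\lambda_\kappa^o$ are distinct, then $\tau_j\to\tau_j^*$ almost surely for $1 \le j\le\kappa$. If $\nu<1$, then for each fixed $j>\kappa$ the $j$th largest of $\tau_1,\ldots,\tau_{q-1}$ tends to one almost surely.

b) Let the data be normal and $\nu<1$. If two of $\lambda_1^o,\ldots,\lambda_\kappa^o$ are equal, then $\tau_j\to\tau_j^*$ in probability for $1 \le j\le\kappa$, and the probability that the path contains $\mG_o$ tends to zero.

c) Let the data be normal, $\nu<1$ and $\Sigma_o=I_q$. Then $P(\max_j\tau_j>1)\to1$.
\end{theorem}

By part (b), these weights count the detectable spikes correctly but fail to detect ties among them. Parts (a) and (c) show that for spherical normal data with $\nu<1$, the spherical model is selected with probability tending to one at every fixed $\eta>1$, and with probability tending to zero at $\eta=1$.

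\section{An example and concluding remarks} \label{Sec:discuss}
\subsection{A singular example with nonmonotone weights}
Let $d=(20,6,1,0)$ and $a=(1,0,1,-2)$, so that $r=3$ and $(A_1,A_2,A_3)=(1,1,2)$. Formulas \eqref{eq:tau} and \eqref{eq:etao} give $\eta_o=1/2$, $\tau_2=11/6$ and $\tau_1=53/27$. There is no estimate for $\eta<1/2$. For $1/2<\eta<11/6$ the fitted eigenvalues are
\[ 20/(1+\eta), \quad 6, \quad 1/(2-\eta), \quad 1/(2-\eta). \]
For $11/6\le\eta<53/27$ the last three are replaced by $7/(3-\eta)$. From $\eta=53/27$ onwards all four equal $27/4$.

\subsection{Discussion}
Three points are not settled here. When $\Delta_n$ stays bounded, Theorem \ref{Thrm:sharp} determines the critical separation only up to a factor of $20$. For tied spikes, the conjectured limits are proved in probability rather than almost surely. The boundary case $\nu=0$ of the conjecture under sphericity is not treated.

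It should also be kept in mind that Theorem \ref{Thrm:sharp} concerns the worst case over all multiplicities. Models made up of a few large groups, like the one simulated by \citet{TY}, may need much less separation.

\appendix
\section*{Appendix: Proofs and technical details}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection*{Proofs for sections \ref{Sec:SCM} and \ref{Sec:path}}
\emph{Proof of Lemma \ref{Lem:reduce}:} For symmetric $X$ and $Y$, $\tr(XY)$ is at most the inner product of their decreasingly ordered eigenvalues. Equality holds if and only if one orthogonal matrix diagonalizes both in decreasing order \citep{Theobald}. Apply this to $-\Sigma^{-1}$ and $S_n$. The remaining terms of $L$ depend only on the eigenvalues of $\Sigma$. \quad $\square$

\medskip\noindent
\emph{Proof of Theorem \ref{Thrm:path}:} For $r\le k<q$, multiplying $\theta_{k+1},\ldots,\theta_q$ by $t>1$ preserves the order and changes $h$ by $(W_k-q)\log t$. If $\eta<\eta_o$, then $W_k<q$ for one such $k$, so $h$ is unbounded below.

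Now let $\eta\ge\eta_o$, so that $W_k\ge q$ for $k\ge r$. Let $\Phi$ be the greatest convex minorant of the points $(D_k,W_k)$, $k\in\{0,\ldots,r-1,q\}$. Their abscissae are $D_0<\cdots<D_r=D_q$. For $j\le r$ let $\hth_j$ be the slope of $\Phi$ on $(D_{j-1},D_j)$, and for $j>r$ let $\hth_j=\hth_r$. The vector $\hth$ is nondecreasing. It is positive because $\hth_1$ is a minimum of ratios $W_k/D_k$ with $W_k\ge k \ge 1$. Put
\[ R_k=W_k-\Phi(D_k)=\sum_{j\le k}(w_j-d_j\hth_j). \]
Then $R_k\ge0$ and $R_0=R_q=0$. Also, $R_k=0$ if $\hth_k<\hth_{k+1}$, and $R_k=W_k-q$ if $k\ge r$.

For any feasible $\theta$, write $\theta_j=\hth_je^{u_j}$. Summation by parts gives
\begin{equation} \label{eq:gap}
h(\theta)-h(\hth)=\sum_{j=1}^q d_j\hth_j(e^{u_j}-1-u_j)+\sum_{k=1}^{q-1}R_k(u_{k+1}-u_k).
\end{equation}
If $R_k>0$, then $\hth_k=\hth_{k+1}$, so $u_{k+1}-u_k=\log(\theta_{k+1}/\theta_k)\ge0$. Every term in \eqref{eq:gap} is thus nonnegative, and $\hth$ is a minimizer.

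At any minimizer the first sum vanishes, which gives $u_1=\cdots=u_r=0$. If $\eta\in\mJ$, then $R_k>0$ for $r\le k<q$, so the other $u_j$ vanish as well. If $r<q$ and $\eta=\eta_o$, then $W_k=q$ for some $r\le k<q$, and the scaling above yields infinitely many minimizers. With Lemma \ref{Lem:reduce}, this proves (a).

For $k<r$, the point $(D_k,W_k)$ is a corner of $\Phi$ exactly when it lies strictly below every chord joining one of the points on its left to one on its right. This is \eqref{eq:cut} with $l<r$ or $l=q$. The inequalities with $r\le l<q$ follow from those with $l=q$, since $D_l=D_q$ and $W_l>W_q$. For $k\ge r$, the index $k$ is not a cut, and \eqref{eq:cut} fails at $i=0$, $l=q$ because $\bar d_{kq}=0>\bar w_{kq}$. This proves the criterion in (b).

On a group $(i,l]$ we have $R_i=R_l=0$, so the slope is $\bar w_{il}/\bar d_{il}$. Each $\Phi(D_k)$ is a minimum of finitely many affine functions of $\eta$, which gives continuity and piecewise linearity. For each $k<r$, the set of $\eta$ satisfying \eqref{eq:cut} is an interval. Hence there are at most $2(r-1)$ knots.

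For (c), rewrite \eqref{eq:cut} as
\[ \eta(\bar a_{ik}\bar d_{kl}-\bar a_{kl}\bar d_{ik})<\bar d_{ik}-\bar d_{kl}. \]
If $d_k>d_{k+1}$, every right side is positive, and the system is equivalent to $\eta<\tau_k$. If $d_k=d_{k+1}$, the inequality with $i=k-1$ and $l=k+1$ reads $\eta(a_k-a_{k+1})d_k<0$, which is false under the hypothesis. So the fitted eigenvalue is constant on each eigenspace of $S_n$, and the matrix in Lemma \ref{Lem:reduce} does not depend on $P$. \quad $\square$

\medskip\noindent
\emph{Proof of Lemma \ref{Lem:group}:} Part (a) restates $R_{i+1}-R_i\ge0$ and $R_l-R_{l-1}\le0$. For (b), join the points $(D_k,W_k)$ belonging to the ends of the proposed groups. By the first condition this polygon is convex, with a corner at each interior end. By the second, all other points lie on or above it. Hence it is $\Phi$. \quad $\square$

\subsection*{Proofs for section \ref{Sec:wts}}
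We first reduce each group to a small matrix by taking Schur complements, a familiar device for spiked models \citep{BY08}.

\begin{lemma} \label{Lem:schur}
Let $\Lambda\in\mM(\Delta)$ be diagonal with nonincreasing entries. Let $V$ be symmetric with spectrum in $[v_-,v_+]\subset(0,\infty)$, where $v_+/v_-\le e^{\Delta/2}$. Let $d_1\ge\cdots\ge d_q$ be the eigenvalues of $\Lambda^{1/2}V\Lambda^{1/2}$. For a group $G=(i,l]$ of $\Lambda$ with value $\lambda$, put $H=(0,i]$, and let $t_1\ge\cdots\ge t_{l-i}$ be the eigenvalues of $T_G=V_{GG}-V_{GH}V_{HH}^{-1}V_{HG}$. Then $t_j$ and $d_{i+j}/\lambda$ lie in $[v_-,v_+]$, and
\[ |d_{i+j}/\lambda-t_j|\le 8(v_+-v_-)^2/(v_-\Delta). \]
\end{lemma}

\noindent
\emph{Proof:} Since $v_-\Lambda\le\Lambda^{1/2}V\Lambda^{1/2}\le v_+\Lambda$, the number $x=d_{i+j}/\lambda$ lies in $[v_-,v_+]$. Let $V'$ be the Schur complement of $V_{HH}$ in $V$. Its inverse is a principal submatrix of $V^{-1}$, so $V'$ and $T_G=V'_{GG}$ have spectra in $[v_-,v_+]$.

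Put $K=(l,q]$, $\beta=e^{-\Delta/2}$, $\rho=\beta/(1-\beta)\le2/\Delta$ and $\epsilon=v_+-v_-\le v_-/\rho$. The off-diagonal blocks of $V$ and $V'$ have norm at most $\epsilon$. Let $U=d_{i+j}\Lambda^{-1}$. The matrix $M=V-U$ is congruent to $\Lambda^{1/2}V\Lambda^{1/2}-d_{i+j}I$, so its $(i+j)$th largest eigenvalue is zero. Moreover,
\[ U_{HH}\le\beta v_-I, \qquad U_{GG}=xI, \qquad U_{KK}\ge(v_+/\beta)I. \]

It follows that $(1-\beta)V_{HH}\le M_{HH}\le V_{HH}$, and so $0\le M_{HH}^{-1}-V_{HH}^{-1}\le(\rho/v_-)I$. The Schur complement of $M_{HH}$ in $M$ is therefore $M'=V'-U'-E$, where $U'$ is the restriction of $U$ to $G\cup K$, $E\ge0$ and $\|E\|\le\rho\epsilon^2/v_-\le\epsilon$.

Next, $M'_{KK}\le-(v_+/\rho)I$ and $\|M'_{GK}\|\le2\epsilon$. The Schur complement of $M'_{KK}$ in $M'$ is thus $M''=T_G-xI-E_{GG}+E'$, with $E'\ge0$ and $\|E'\|\le4\rho\epsilon^2/v_+$.

We have eliminated a positive definite block of order $i$ and a negative definite block, either of which may be empty. By additivity of inertia, the $j$th largest eigenvalue of $M''$ is zero. Weyl's inequality now gives $|t_j-x|\le\|E'-E_{GG}\|\le4\rho\epsilon^2/v_-$. \quad $\square$

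\medskip\noindent
\emph{Proof of Theorem \ref{Thrm:sharp}:} Partitions are unaffected by rotating or rescaling $S_n$. We may therefore take $S_n=\Lambda^{1/2}V\Lambda^{1/2}$, where $(n-1)V$ is standard Wishart on $n-1$ degrees of freedom. Three known facts are used.
\begin{itemize}
\item[(i)] For an $f\times m$ standard normal matrix with $f\ge m$, the expected extreme singular values lie in $[\sqrt f-\sqrt m,\sqrt f+\sqrt m]$. A $C$-Lipschitz function of the matrix exceeds its mean by $y$ with probability at most $e^{-y^2/(2C^2)}$ \citep{DS}. The vector of singular values is $1$-Lipschitz in the Frobenius norm.
\item[(ii)] By Bartlett's decomposition, the matrices $(n-1)T_G$ are independent. For $G=(i,l]$, this matrix is standard Wishart on $n-1-i$ degrees of freedom \citep[section 3.2]{Muirhead}.
\item[(iii)] The eigenvalues $t_1>t_2$ of a standard Wishart matrix of order two on $f$ degrees of freedom have density proportional to $(t_1t_2)^{(f-3)/2}(t_1-t_2)e^{-(t_1+t_2)/2}$. Hence $X=(t_1-t_2)/(t_1+t_2)$ satisfies $P(X>x)=(1-x^2)^{(f-1)/2}$.
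\end{itemize}

By (i) there are nonrandom $v_\pm$, with $v_-$ bounded away from zero and $v_+-v_-=O(\sqrt{q/n})$, that enclose the spectrum of $V$ with probability tending to one. All the $s_k$ are of order $\sqrt{\log q/n}$, so $\log(v_+/v_-)=o(\Delta_n)$. On this event Lemma \ref{Lem:schur} applies with $\Delta=c\Delta_n$, and its bound is $O\{1/(ns_1)\}=o(s_1)$. Thus, uniformly over $\mM(c\Delta_n)$ and over the groups $(i,l]$ of $\mG_o$,
\begin{equation} \label{eq:ratio}
d_{i+1}/d_l=t_1/t_{l-i}+o(s_1).
\end{equation}

\emph{Part (a)}: We verify Lemma \ref{Lem:group}(b) at $\eta=1$. For adjacent groups of $\mG_o$, the ratio of the averages of $w$ is at most $w_1/w_q=e^{(1+\delta)\Delta_n}$. The ratio of the averages of $d$ is at least $e^{c\Delta_n}v_-/v_+$, which is larger for large $n$. This is the first condition.

Consider a group $(i,l]$ of size $m\ge2$. Put $f=n-1-i$, $s=s_{i+1}=\sqrt{8\log q/f}$ and $g=(1+\delta)s$. Within the group, $w_j/w_{j+1}\ge e^g$. For $i<k<l$, with $u=k-i$ and $v=l-k$, summing geometric series gives
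\[ \frac{\bar w_{ik}}{\bar w_{kl}}\ge\frac{e^{gu}-1}{gu}\cdot\frac{gv}{1-e^{-gv}}\ge\Big(1+\frac{gu}{2}\Big)\Big(1+\frac{gv}{2}\Big)\ge1+\frac{gm}{2}. \]
Also $\bar d_{ik}/\bar d_{kl}\le d_{i+1}/d_l$. By \eqref{eq:ratio} and a union bound, it suffices to show that
\begin{equation} \label{eq:spread}
t_1/t_m\le1+\{1+\delta/2+o(1)\}\,sm/2
\end{equation}
outside a further event of probability $o(1/q)$, uniformly over groups. There are three cases.

If $m=2$, then (iii) gives $P\{X>(1+\delta/2)s/2\}\le q^{-(1+\delta/2)^2(f-1)/f}=o(1/q)$. Since $t_1/t_2=(1+X)/(1-X)$, \eqref{eq:spread} follows.

If $3\le m\le n^{2/3}$, let $\sigma_1$ and $\sigma_m$ be the extreme singular values of the $f\times m$ normal matrix representing $T_G$, and let $y=2.1\sqrt{\log q}$. The function $\sigma_1-\sigma_m$ is $\sqrt2$-Lipschitz. By (i), outside an event of probability at most $2e^{-y^2/4}=o(1/q)$, we have $\sigma_1-\sigma_m\le2\sqrt m+y$ and $\sigma_m\ge\sqrt f-\sqrt m-y$. Then
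\[ t_1/t_m-1\le\{2+o(1)\}(2\sqrt m+y)/\sqrt f\le\{1.4+o(1)\}\,m\sqrt{\log q/f}. \]
This is eventually less than $sm/2=\sqrt2\,m\sqrt{\log q/f}$.

If $m>n^{2/3}$, then $sm\to\infty$, whereas $t_1/t_m\le v_+/v_-$ is bounded. This completes part (a).

\emph{Part (b)}: Take any sequence of admissible weights. If $a_k\le a_{k+1}$ for some $k$, then by \eqref{eq:sand} a population group $\{k,k+1\}$ is almost surely never fitted. So we may assume that $a$ is strictly decreasing.

Fix $\delta\in(0,1/10]$. The inequality $w_{k+1}\le e^{-(1-\delta)s_k}w_k$ is affine in $\eta$ and false at $\eta=0$. It therefore holds exactly for $\eta\ge\zeta_k$, for some $\zeta_k\in(0,\infty]$.

In the models constructed below, consecutive distinct eigenvalues have ratio exactly $e^{c\Delta_n}$, and all unspecified groups are singletons. To \emph{place pairs on} a set $I$ of indices, keep those of the more frequent parity and make $\{k,k+1\}$ a group for each retained $k$. We use two necessary conditions for $\mG(\eta)=\mG_o$.

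First, suppose that pairs are placed on $I$ and that $|I|/q$ is bounded away from zero. For the pair $\{k,k+1\}$ we have $f=n-k$ and $\log(t_1/t_2)\ge2X$. By (iii), $\log(t_1/t_2)>(1-\delta/2)s_k$ with probability at least $q^{-(1-\delta/2)^2+o(1)}$. By (ii) these events are independent, so with probability tending to one at least one occurs. For that pair, \eqref{eq:ratio} gives $\log(d_k/d_{k+1})\ge(1-\delta)s_k$. If the pair is a fitted group, then \eqref{eq:sand} forces $\eta\ge\zeta_k$. Hence, with probability tending to one,
\begin{equation} \label{eq:force}
\mG(\eta)=\mG_o \quad\mbox{implies}\quad \eta\ge\min_{k\in I}\zeta_k .
\end{equation}

Second, suppose that $\mG_o$ has a group $B$ followed by a singleton $\{l\}$. If $\mG(\eta)=\mG_o$, then $\bar d_B/\bar w_B>d_l/w_l>0$. So $w_l>0$ and, on the event that $v_\pm$ enclose the spectrum of $V$,
\begin{equation} \label{eq:nec}
\log(\bar w_B/w_l)<\log(\bar d_B/d_l)\le\{c+o(1)\}\Delta_n .
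\end{equation}
By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $\Delta_n\to\infty$ and $c<1$.} Let $m=\lceil\delta q\rceil$, and let $\zeta$ be the $m$th largest of $\zeta_1,\ldots,\zeta_{q-2}$. Suppose first that $\zeta=\infty$ or $1+\zeta a_q\le0$. Place pairs on the $m$ indices $k \le q-2$ with the largest $\zeta_k$. By \eqref{eq:force}, recovery requires $\eta\ge\zeta$, while the singleton $\{q\}$ requires $1+\eta a_q>0$. As $a_q<0$, these are incompatible.

Otherwise the numbers $z_j=1/\zeta+a_j$ are positive and decreasing, and $\log(z_k/z_{k+1})\ge(1-\delta)s_k$ for all but at most $m$ indices. Put $l=q-2m-2$ and make $B=(0,l-1]$ a group. Among the $2m$ indices in $(l,q-2]$, place pairs on the $m$ with the largest $\zeta_k$.

Suppose $\mG(\eta)=\mG_o$. Then $w_q>0$, and by \eqref{eq:force} the other $m$ indices satisfy $\zeta_k\le\eta$. Hence $w_l/w_q\ge e^{(1-\delta)ms_1}\ge2$ for large $n$. Write $w_j=\eta(z_j+t)$, where $t=1/\eta-1/\zeta$. If $t>0$, then $z_l+t\ge2(z_q+t)>2t$, so $t<z_l$. For either sign of $t$, it follows that $w_j/w_l\ge z_j/(2z_l)$ for $j\le l$. Keeping only the first $m$ terms of $\bar w_B$, we obtain
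\[ \log\frac{\bar w_B}{w_l}\ge\log\frac{\delta}{2}+\log\frac{z_m}{z_l}\ge\log\frac{\delta}{2}+(1-\delta)\{\Delta_n-(4m+1)s_{q-1}\}. \]
The right side is at least $\{1-C\delta-o(1)\}\Delta_n$, where $C$ depends only on $\limsup q/n$. For small $\delta$ this contradicts \eqref{eq:nec}.

\emph{Case 2: $\Delta_n$ is bounded and $c\le1/20$.} Here $q/n\to0$, so $s_1\sim\Delta_n/q$. Take $\delta=1/10$ and $m=\lfloor q/2\rfloor-1$. In each of the sets $(0,m]$ and $(m+1,2m+1]$, find the $\lceil m/2\rceil$th smallest $\zeta_k$. Let $\zeta$ be the smaller of these two values, and let $B$ be a set attaining it. Make $B$ a group, followed by a singleton $\{l\}$. In the other set, place pairs on the indices with $\zeta_k\ge\zeta$, of which there are at least $m/2$.

By \eqref{eq:force}, recovery requires $\eta\ge\zeta$. Then $\log(w_k/w_{k+1})\ge0.9s_1$ for at least $m/2$ indices $k\in B$. If $k$ is the $j$th largest of these indices, then $\log(w_k/w_l)\ge0.9js_1$. By Jensen's inequality,
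\[ \log\frac{\bar w_B}{w_l}\ge\frac1m\sum_{k\in B}\log\frac{w_k}{w_l}\ge\frac{0.9\,ms_1}{8}\sim\frac{0.9}{16}\Delta_n . \]
As $0.9/16>1/20$, this contradicts \eqref{eq:nec}. \quad $\square$

\subsection*{Proofs for section \ref{Sec:asym}}
For normal data centred at the sample mean, the Helmert transformation reduces matters to $n-1$ observations with known mean. Write $S_n=\Sigma_o^{1/2}V\Sigma_o^{1/2}$. Since $S_n-V$ has rank $o(q)$, the empirical distribution of the $d_j$ converges almost surely to $F(\cdot\,;\nu)$.

If $\nu<1$, the smallest eigenvalue of $V$ converges almost surely to $c_-$ \citep{BY93}. It is a lower bound for $d_q$ because $\Sigma_o\ge I_q$. Together with the convergence of the empirical distribution, this gives $d_q\to c_-$.

\medskip\noindent
\emph{Proof of Theorem \ref{Thrm:limit}:} Fix an outcome for which these limits hold. Let $Q(u)=F^{-1}(1-u;\nu)$. This function is nonincreasing, has integral one, and is strictly decreasing on $(0,\min(1,1/\nu))$. Also $Q(0+)=c_+$, while $Q(1-)$ equals $c_-$ if $\nu<1$ and zero otherwise. For $v<u$ let $\bar Q(v,u)$ be the average of $Q$ on $(v,u)$, and put $\bar Q(1,1)=Q(1-)$.

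Both $d_{\lceil uq\rceil}$ and $\xi_{\lceil uq\rceil}$ converge to $Q(u)$ at its continuity points, and $\bar\xi\to1$. Suppose $i<l$, $i/q\to v$ and $l/q\to u$, where $v<u$ or $v=u=1$. Monotonicity and bounded convergence give
\begin{equation} \label{eq:avg}
\bar a_{il}\to\bar Q(v,u)-1, \qquad\mbox{and}\qquad \bar d_{il}\to\bar Q(v,u) \ \mbox{ if } v>0 .
\end{equation}
In addition, $a_j\to b$ whenever $j=o(q)$.

\emph{Part (a)}: The matrix $S_n$ can be singular infinitely often only if $\nu\ge1$. Along a subsequence on which $r/q\to v$, we then have $\bar Q(v,1)=0$. Hence $\eta_o=-1/\bar a_{rq}\to1$.

\emph{Parts (b) and (c)}: By compactness, it suffices to consider tuning constants $\eta_n\to\eta$ in $I$ along a subsequence. By (a), $\eta_n\in\mJ$ eventually. Also $\phi_{\eta_n}(d_j)/\phi_\eta(d_j)\to1$ uniformly in $j$.

Suppose $\eta\le1$, so that $\nu<1$. The monotone step functions formed from $\min(d_j,c_+)$ and from $1+a_j$ both converge to the continuous function $Q$, including at the endpoints. They therefore converge uniformly. Hence $w_j$ is bounded away from zero, and $d_j/w_j=\{1+o(1)\}\phi_\eta(d_j)$ uniformly in $j$. If $j$ lies in the fitted group $(i,l]$, then \eqref{eq:sand} gives
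\[ \{1+o(1)\}\phi_\eta(d_{i+1})\le\hl_j\le\{1+o(1)\}\phi_\eta(d_l). \]
Since $\phi_\eta$ is nondecreasing and $d_l\le d_j\le d_{i+1}$, (b) follows in this case.

Suppose $\eta>1$, and write $k=\hk(\eta_n)$. We first show that $k=o(q)$. If not, pass to a subsequence with $k/q\to u>0$, and choose $0<v<\min(u,1/\nu)$. Then $\alpha=\bar Q(v,u)$ exceeds $\beta=\bar Q(u,1)$. As $k$ is a cut, we may apply \eqref{eq:cut} with $i=\lfloor vq\rfloor$ and $l=q$. In the limit, \eqref{eq:avg} gives
\[ (1-\eta+\eta\alpha)\beta\le(1-\eta+\eta\beta)\alpha . \]
This says $(\eta-1)(\alpha-\beta)\le0$, a contradiction.

Consequently $\bar w_{kq}\to1$, and $w_j\to1+\eta b$ uniformly over $j\le k+1$. Applying \eqref{eq:sand} to the last group shows that $d_{k+1}=O(\bar d_{kq})$. The average of $\min(d_j,c_++1)$ over $(k,q]$ tends to one, and only $o(q)$ of the $d_j$ exceed $c_++1$. So $\bar d_{kq}=1+o(1)+o(d_{k+1})$. These two relations give $\bar d_{kq}\to1$, and hence $\hl_q\to1$.

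For $j>k$, \eqref{eq:sand} now gives $d_j\le1+\eta b+o(1)$, while $\hl_j=\hl_q\to1$. For $j\le k$ it gives $d_j/\hl_j\to1+\eta b$ uniformly, and so $d_j\ge1+\eta b-o(1)$ because $\hl_j\ge\hl_q$. These statements imply both (b) and (c). \quad $\square$

\medskip\noindent
\emph{Proof of Theorem \ref{Thrm:knots}:} For every $\nu>0$, \citet{BS06} show that almost surely $d_j\to\psi_j$ for $j\le\kappa$ and $d_{\kappa+1}\to c_+$. By Theorem \ref{Thrm:path}(c), $\tau_j>\eta$ exactly when $j$ is a cut at $\eta\in\mJ$.

\emph{Part (a)}: Theorem \ref{Thrm:limit}(c) gives $\hk(\eta)=\kappa$ eventually for $1<\eta<\tau_\kappa^*$. Letting $\eta\downarrow1$ shows that $\limsup\max_{j>\kappa}\tau_j\le1$. If $j\le\kappa$ and $\eta>\tau_j^*$, the same result gives $\hk(\eta)<j$ eventually, so $\limsup\tau_j\le\tau_j^*$.

If the spikes are distinct and $1<\eta<\tau_j^*$, then $\phi_\eta(d_j)/\phi_\eta(d_{j+1})$ has a limit exceeding one. By Theorem \ref{Thrm:limit}(b), $j$ is eventually a cut. Hence $\tau_j\to\tau_j^*$.

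Finally, let $\nu<1$ and $\eta<1$. Then $\phi_\eta$ is strictly increasing, so Theorem \ref{Thrm:limit}(b) shows that the number of distinct fitted eigenvalues tends to infinity. So does the number of $\tau_j$ exceeding $\eta$. Together with the upper bound above, this proves the last claim.

\emph{Part (b)}: The Mar\v{c}enko-Pastur density vanishes like a square root at its upper edge, so $a_1/a_\kappa=1+O(n^{-2/3})$, with $a_\kappa\to b>0$. By \eqref{eq:sand}, any fitted group $(i,l]\subset(0,\kappa]$, at any $\eta$, satisfies
\[ d_{i+1}/d_l\le w_{i+1}/w_l\le a_1/a_\kappa=1+O(n^{-2/3}). \]
On the other hand, consider the sample eigenvalues attached to a multiple spike exceeding $1+\sqrt\nu$. For normal data, their spacings multiplied by $\sqrt n$ converge in law to the spacings of a nonzero multiple of a Gaussian orthogonal ensemble matrix \citep[Theorem 3.1]{BY08}. The limiting spacings are almost surely positive.

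Hence, with probability tending to one, no fitted group of size at least two is contained in $(0,\kappa]$ for any $\eta$. On this event $\mG_o$ is not on the path. If $1<\eta<\tau_j^*$, then eventually $j\le\hk(\eta)\le\kappa$, so on the same event $j$ is a cut. The upper bound on $\tau_j$ in (a) did not use distinctness, and therefore $\tau_j\to\tau_j^*$ in probability.

\emph{Part (c)}: Let $\bar d=D_q/q$. If $\max_j\tau_j\le1$, then at $\eta=1$ the minorant $\Phi$ is linear, so $W_k\ge D_k/\bar d$ for all $k$. That is, $1+a$ majorizes $d/\bar d$. Both vectors are positive for large $n$, so this implies
\begin{equation} \label{eq:Y}
Y_{n,p}=\sum_j(d_j/\bar d)^p-\sum_j(1+a_j)^p\le0 \quad\mbox{for all integers } p\ge2 .
\end{equation}

By scale invariance, we may take the $d_j$ to be the eigenvalues of $N^{-1}$ times a standard Wishart matrix on $N$ degrees of freedom, where $N$ is $n$ or $n-1$. Let $m_p(\nu)$ be the $p$th moment of $F(\cdot\,;\nu)$, and let $f_{p,k}$ be the $k$th Fourier coefficient of $|1+\sqrt\nu e^{it}|^{2p}$. We use the central limit theorem of \citet{BS04}, with the integrals in Proposition A.1 of \citet{WY} expanded in Fourier series. It states that the variables $\sum_jd_j^p-q\,m_p(q/N)$ converge jointly to normal variables $X_p$ with
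\[ EX_p=\frac{c_+^p+c_-^p}{4}-\frac{f_{p,0}}{2}, \qquad \mathrm{cov}(X_p,X_{p'})=2\sum_{k\ge1}k\,f_{p,k}f_{p',k}. \]

For the deterministic sum in \eqref{eq:Y}, let $Q_n(u)=F^{-1}(1-u;q/n)$, and let $\chi(t)$ be $t$ minus the nearest integer. Integration by parts gives
\[ \sum_j\xi_j^p-q\,m_p(q/n)=\int_0^1\chi(qu)\,(Q_n^p)'(u)\,du . \]
The derivatives converge in $L^1$ by Scheff\'e's lemma, and $\chi$ is bounded and periodic with mean zero. So the integral tends to zero by the Riemann-Lebesgue lemma. The case $p=1$ gives $1+a_j=\xi_j+o(1/q)$. Expanding $\bar d^{-p}$, we conclude that the $Y_{n,p}$ converge jointly to
\[ Y_p=X_p-p\,m_p(\nu)X_1+(n-N)\,\nu^2m_p'(\nu). \]

Now let $p\to\infty$. Since the density vanishes at $c_+$, we have $p\,m_p(\nu)=o(c_+^p)$. Since $m_p$ is a polynomial of degree $p-1$ with positive coefficients, $0 \le \nu m_p'(\nu)\le p\,m_p(\nu)$. Thus $(Y_p-X_p)/c_+^p\to0$ in $L^2$.

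Moreover, $f_{p,k}/c_+^p=P(K_p=k)$, where $K_p$ is the difference of two independent binomial variables with parameters $p$ and $\sqrt\nu/(1+\sqrt\nu)$. Let $\varphi$ be the standard normal density. The local central limit theorem gives
\[ E(X_p/c_+^p)\to\frac14, \qquad \mathrm{var}(X_p/c_+^p)\to2\int_0^\infty x\varphi(x)^2dx=\frac1{2\pi}. \]
For fixed $p$, the covariance of $X_p/c_+^p$ and $X_{p'}/c_+^{p'}$ tends to zero as $p'\to\infty$, because $\max_kP(K_{p'}=k)\to0$.

Given $m$, we can therefore choose $p_1<\cdots<p_m$ so that the law of $(Y_{p_i}/c_+^{p_i})_{i\le m}$ is arbitrarily close to that of $m$ independent $N(1/4,1/(2\pi))$ variables. By \eqref{eq:Y} and the portmanteau theorem, $\limsup P(\max_j\tau_j\le1)\le2^{-m}$. Since $m$ is arbitrary, (c) follows. \quad $\square$

\end{document}
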